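# Private Broadcasting with Linear Codes: Optimal Joint Privacy and the Asymptotic Privacy Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract.** The encoding matrix of an index code reveals information about what the clients want and what they already have. Karmoose, Song, Cardone and Fragouli computed the privacy of one transmission scheme for a single requesting client. We study the best that any scheme can do in their model: $m$ messages, uniformly random requests and side information sets of size $s$, and $T<m-s$ linear transmissions over a field with at least $m$ elements. For one requesting client, we determine the optimal joint privacy exactly, for all $m$, $s$ and $T$. For large $T$, we determine the whole trade-off between request privacy and joint privacy within $O(\sqrt{\log T/T})$ bits, uniformly in $m$ and $s$. If $\log(m/s)=o(\log T)$, we determine the region of all three privacy metrics, including side information privacy, within $o(1)$ bits. Finally, for privacy averaged over the adversary's observation, we show that the same limits are approached for $n$ requesting clients, even if all but one collude. This needs $n\log m=o(T)$ for the first trade-off, and additionally $n\log^3m=o(T)$ for the three-metric region.

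## I. Introduction

Consider a server that answers its clients over a shared channel. As in index coding [2], each client holds some messages and asks for another, and the server broadcasts linear combinations. Anyone who sees the coefficients can discard every request and side information set that would not allow decoding.

Karmoose, Song, Cardone and Fragouli [1] measured the remaining uncertainty by three entropies: of the request $Q$, of the side information set $S$, and of the pair. Their main result [1, Theorem V.1] treats one requesting client. The server sends the sums of $T$ disjoint blocks of $\ell\le\min\{s+1,\lfloor m/T\rfloor\}$ messages, and attains

$$H(Q)=\log T\ell,\qquad H(Q,S)=\log T\ell\binom{m-\ell}{s-\ell+1},\tag{1}$$

together with an explicit value of $H(S)$. Their upper bounds are $\log m$ for $Q$, $\log T\binom ms$ for the pair, and $\log\binom ms$ for $S$. These bounds treat each metric separately.

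This leaves three questions. How much joint privacy can $T$ transmissions give? Which part of the trade-off seen in (1) is forced on every scheme? Do additional requesting clients cost privacy? Our contributions, all for $T<m-s$ and fields with at least $m$ elements, are as follows.

1) We find the exact optimum of the joint privacy of one requesting client (Theorem III.2).

2) We prove an outer bound that couples the three metrics and holds for any number of clients (Theorem III.4).

3) For one requesting client and large $T$, we meet this bound within $O(\sqrt{\log T/T})$ bits in request and joint privacy. We meet it within $O(1)$ bits in all three metrics, and within $o(1)$ bits if $\log(m/s)=o(\log T)$ (Theorem V.1).

4) For average privacy, we approach the same bound for $n$ clients with side information sets of equal size. This requires $n\log m=o(T)$ for request and joint privacy. For all three metrics it requires $n\log^3m=o(T)$ and $\log(m/s)=o(\log T)$ (Theorem VI.1).

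**Related Work.** The closest work is [1], from which we take the model and the use of randomly permuted base matrices. The matrices that we prove optimal for joint privacy belong to the block-MDS family of [1, Section IV]. Their optimality is what is new. The follow-up [3] changes the model by hiding rows of the matrix from each client.

With one client, the problem is closely related to single-server private information retrieval with side information. Kadhe et al. [4] proved that perfect request privacy takes $\lceil m/(s+1)\rceil$ transmissions and perfect joint privacy takes $m-s$. They use a partition code and a maximum distance separable (MDS) code, respectively; see also [5]. Our construction composes these two codes. Perfect protection of a prescribed part of the side information is studied in [6]. Imperfect privacy is studied in [7] for one server without side information, and in [8], which gives multi-server schemes under differential privacy. We know of no earlier matching bounds for the entropies of [1] away from the perfect-privacy cases.

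Our converses use the area theorem for erasure channels [9], which was applied to partial recovery in [10]. They also use the grouping of subsets by greedy bases, familiar from the Tutte polynomial [11], and classical inequalities for shadows [12], [13].

**Paper Organization.** Section II gives the setup and Section III the limits on privacy. Section IV constructs the matrices. Sections V and VI give strategies for one client and for several. Section VII concludes. The longer proofs are in the appendices.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $(x)_g=x(x-1)\cdots(x-g+1)$. The matrix $\mathbf A_W$ consists of the columns of $\mathbf A$ indexed by $W$. The base of $\log$ is 2, and $h$ is the binary entropy. All constants in $O(\cdot)$ are absolute, and $T_0$ is a sufficiently large absolute constant.

## II. Setup

There are $m$ messages $b_1,\dots,b_m$ in a finite field $\mathbb F$ with $|\mathbb F|\ge m$, and $n$ requesting clients. Client $i$ has a side information set $S_i\subset[m]$ of size $s\ge1$ and a request $Q_i\notin S_i$. The pairs $(Q_i,S_i)$ are independent and uniform. Put

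$$u=m-s,\qquad v=u-1.$$

For $T\ge u$, an MDS code gives perfect privacy. We therefore assume $1\le T<u$ throughout.

**Server Model.** Knowing all the pairs, the server draws a matrix $\mathbf A\in\mathbb F^{T\times m}$ and broadcasts $\mathbf A$ and $\mathbf{Ab}$. A pair $(q,S)$ is *decodable* if and only if [1, Lemma III.1]

$$\mathbf A_q\notin\operatorname{span}\big(\mathbf A_{[m]\setminus(S\cup\{q\})}\big).$$

Let $\mathcal D(\mathbf A)$ be the set of decodable pairs with $|S|=s$. A scheme must place every client's pair in $\mathcal D(\mathbf A)$ with probability one.

**Adversary Model.** The adversary knows the scheme. Against client $i$, her *view* is $Y_i=(\mathbf A,(Q_j,S_j)_{j\ne i})$. For $n=1$ she sees only $\mathbf A$, which is the setting of [1, Theorem V.1].

**Privacy Metric.** For a given value of the view, $H_Q$, $H_S$ and $H_{QS}$ are the posterior entropies of $Q_i$, $S_i$ and $(Q_i,S_i)$. A scheme *guarantees* a level if the entropy is at least that level for every view of positive probability. *Average* privacy is the expectation over the view.

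Our upper bounds use only the fact that the posterior is supported on $\mathcal D(\mathbf A)$. They therefore also apply to the non-colluding eavesdropper of [1].

## III. Limits on Protecting Privacy

For one client, the server can prescribe the posterior.

**Lemma III.1.** *Let $n=1$ and let $P$ be a distribution on $\mathcal D(\mathbf A)$. Some scheme guarantees the three entropies of $P$.*

**Proof:** Draw $(q',S')$ from $P$. Then draw a uniform permutation $\phi$ of $[m]$ among those sending $(q',S')$ to the client's pair. Move column $j$ of $\mathbf A$ to position $\phi(j)$.

The probability of $(q',S',\phi)$ is $P(q',S')/m!$. Given $\phi$, the client's pair thus has a relabeling of $P$ as its law. Given only the transmitted matrix, its law is a mixture of such relabelings. Concavity of entropy finishes the proof. ∎

The best joint privacy is therefore $\log\max_{\mathbf A}|\mathcal D(\mathbf A)|$. Take a matrix with $N\ge T$ columns forming a $T\times N$ Vandermonde matrix, and all other columns zero. If $j$ of these $N$ messages are unknown to a client, she decodes all of them when $j\le T$, and none otherwise. The number of decodable pairs is

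$$D_N=\sum_{j=1}^{T}j\binom Nj\binom{m-N}{u-j}.$$

Our first result, proved in Appendix A, is that no matrix does better than the best of these.

**Theorem III.2.** *For all $s\ge1$ and $1\le T<m-s$,*

$$\max_{\mathbf A\in\mathbb F^{T\times m}}|\mathcal D(\mathbf A)|=D^*:=\max_{T\le N\le T+s}D_N .$$

*Hence $H_{QS}\le\log D^*$ for every $n$, every scheme and every view. For $n=1$, some scheme guarantees $H_{QS}=\log D^*$.*

**Example.** Let $m=10$, $s=5$ and $T=3$. The best joint privacy in (1) is $\log420$, and the upper bound of [1] is $\log756$. The optimum is $\log525$, at $N=5$.

We turn to the trade-off. For $1\le\ell\le s+1$, define

$$B_\ell=\binom{m-\ell}{v},\qquad \eta_\ell=1-\frac{\binom s\ell}{\binom m\ell},\qquad N_\ell=\frac{T\ell}{\eta_\ell}.$$

Here $B_\ell$ is the binomial coefficient in (1), and $\eta_\ell$ is the probability that a fixed set of size $\ell$ is not contained in $S$. We have

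$$\frac{T}{N_\ell}=\frac{\eta_\ell}{\ell}=\frac1m\sum_{j=0}^{v}\frac{\binom{m-\ell}{j}}{\binom{m-1}{j}}.\tag{2}$$

Indeed, order $[m]$ at random. Both sides are the probability that a given element of the set is among the first $u$ indices and precedes the rest of the set.

For real $\lambda\in[1,s+1]$, let $w_\ell=w_\ell(\lambda)=\max\{0,1-|\lambda-\ell|\}$. These weights are carried by at most two consecutive integers. Sums involving them run over the $\ell$ with $w_\ell>0$. Define

$$t_\ell(\theta)=\Big(\frac\theta{N_\ell}+\frac{1-\theta}m\Big)^{-1},\qquad \mathsf F(\lambda)=\min_{0\le\theta\le1}\sum_\ell w_\ell\log t_\ell(\theta),\qquad \mathsf B(\lambda)=\sum_\ell w_\ell\log B_\ell .$$

At integers, $\mathsf F(\ell)=\log\min\{N_\ell,m\}$. Let $\lambda_{\max}=\min\{s+1,\lceil m/T\rceil\}$, so that $\lambda_{\max}\le2m/T$.

The outer bound rests on the following inequality, proved in Appendix B. A *down-set* is a family of sets closed under taking subsets, and $\mathcal K^{(j)}$ denotes its members of size $j$.

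**Lemma III.3.** *Let $\mathcal K$ be a down-set on $m-1$ points with $\log|\mathcal K^{(v)}|=\mathsf B(\lambda)$. Then*

$$\frac1m\sum_{j=0}^v\frac{|\mathcal K^{(j)}|}{\binom{m-1}j}\ \ge\ \sum_\ell w_\ell(\lambda)\frac{T}{N_\ell}.$$

**Theorem III.4.** *For every $n$, every scheme and every view, there is $\lambda\in[1,\lambda_{\max}]$ such that*

$$\begin{aligned}H_Q&\le \mathsf U_Q(\lambda):=\mathsf F(\lambda),\\ H_{QS}&\le \mathsf U_{QS}(\lambda):=\mathsf F(\lambda)+\mathsf B(\lambda),\\ H_S&\le \mathsf U_S(\lambda):=\min\Big\{\log\tbinom ms,\ \mathsf F(\lambda)+\mathsf B(\lambda)\Big\}.\end{aligned}$$

*The same statement holds for average privacy.*

The proof is in Appendix C. At an integer $\ell$ with $N_\ell\le m$, the first two bounds are exactly the expressions (1) with $T$ replaced by $T/\eta_\ell$. We next show how to gain this factor.

## IV. Design of a Transmission Space

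Let $J_1,\dots,J_K$ be disjoint nonempty subsets of $[m]$, called *blocks*. Take a $T\times K$ Vandermonde matrix with distinct nodes. Give every index in $J_k$ its $k$-th column, and give all other indices the zero column. The server thus sends $T$ MDS combinations of the $K$ block sums. For $K=T$ this is equivalent to the scheme behind (1).

Call a block *active* if it is not contained in $S$. A pair $(q,S)$ is decodable if and only if $q$ lies in a block $J$, $J\setminus S=\{q\}$, and fewer than $T$ other blocks are active. A client can subtract the sums of the inactive blocks, so there is room for about $T/\eta_\ell$ blocks of length $\ell$.

**Lemma IV.1.** *Let $T\ge8$, and consider disjoint blocks of lengths at most $\lambda_{\max}$. Fix a block $J$ and $q\in J$. Let $S$ be a uniform $s$-set subject to $J\setminus S=\{q\}$.*

*(a) For any other block $J'$, of length $\ell'$,*
$$\Pr(|J'\setminus S|=1)\le\Big(1+\frac8T\Big)\frac{\ell'B_{\ell'}}{\binom ms}.$$

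*(b) Suppose that $x>0$ and $\sum_{J'\ne J}\eta_{|J'|}+4+x\le T'\le T$. Then at least $T'$ other blocks are active with probability at most $e^{-x^2/(2T)}$.*

**Proof:** Let $\ell=|J|$. The unknown indices other than $q$ form a uniform $v$-subset of $[m]\setminus J$.

(a) The probability is $\ell'\binom{m-\ell-\ell'}{v-1}/\binom{m-\ell}v$. If it is nonzero, its ratio to $\ell'B_{\ell'}/\binom ms$ equals

$$\frac v{v+1}\cdot\frac{m(m-1)}{(m-\ell)(m-\ell')}\prod_{i=0}^{v-2}\frac{(m-\ell-\ell'-i)(m-2-i)}{(m-\ell-1-i)(m-\ell'-1-i)}.$$

Each factor of the product is at most 1, because $(y-a-a')y\le(y-a)(y-a')$ for $a,a'\ge0$. The ratio is thus at most $(1-2/T)^{-2}\le1+8/T$.

(b) Apply (2) with $(m-\ell,v)$ in place of $(m,u)$, and compare term by term with (2). This shows that $J'$ is active with probability at most $\frac m{m-\ell}\eta_{\ell'}\le(1+4/T)\eta_{\ell'}$. The number $X$ of other active blocks therefore has mean at most $\mu=T'-x$.

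The indicators of a uniform subset of fixed size are negatively associated, and so are increasing functions of disjoint groups of them [14]. Hence the Chernoff bound $\Pr(X\ge\mu+x)\le e^{-x^2/(2\mu+x)}$ applies [15]. ∎

To choose the numbers of blocks, fix $\lambda$ and a minimizer $\theta$ in the definition of $\mathsf F(\lambda)$. Write $t_\ell=t_\ell(\theta)$ and $\kappa_\ell=w_\ell t_\ell/\ell$. Then

$$\sum_\ell\ell\kappa_\ell\le m,\qquad\sum_\ell\eta_\ell\kappa_\ell\le T,\qquad\sum_\ell w_\ell\log\frac{\ell\kappa_\ell}{w_\ell}=\mathsf F(\lambda).\tag{3}$$

For the inequalities, put $a=\sum w_\ell t_\ell/N_\ell$ and $a'=\sum w_\ell t_\ell/m$. We have $\theta a+(1-\theta)a'=1$, and the derivative of the objective in $\theta$ is $(a'-a)\log e$. An interior minimizer gives $a=a'=1$. A minimizer at $0$ gives $a\le a'=1$, and one at $1$ gives $a'\le a=1$.

Our transmission space consists of the column permutations of a matrix with slightly fewer than $\kappa_\ell$ blocks of length $\ell$, up to rounding.

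## V. Transmission Strategy for One Requesting Client

Put

$$\zeta=\min\Big\{1,\ \frac{\log(m/s)+\log\log T}{\log T}\Big\}.$$

**Theorem V.1.** *Let $n=1$, $T_0\le T<m-s$ and $\lambda\in[1,\lambda_{\max}]$.*

*(i) Some scheme guarantees $\mathsf U_Q(\lambda)$ and $\mathsf U_{QS}(\lambda)$ simultaneously, each within $O(\sqrt{\log T/T})$ bits.*

*(ii) Some scheme guarantees $\mathsf U_Q(\lambda)$, $\mathsf U_S(\lambda)$ and $\mathsf U_{QS}(\lambda)$ simultaneously, each within $O(\zeta)$ bits.*

The proof is in Appendix D. Together with Theorem III.4, it determines the trade-off up to the stated errors. We compare with [1] in two cases.

**Case I: $\lambda=1$.** Since $N_1B_1=T\binom ms$, we obtain

$$D^*=\Big(1-O\big(\sqrt{\log T/T}\big)\Big)\,T\binom ms .$$

The joint bound of [1], which was suspected there of being loose, is therefore asymptotically tight. The scheme (1) reaches only the fraction $\ell B_\ell/\binom ms$ of this count. For fixed $\ell$ and $s/m\to c$, the fraction tends to $\ell c^{\ell-1}(1-c)$. Its maximum over $\ell$ is $1/2$ for $c=1/2$, and tends to $1/e$ as $c\to1$.

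**Case II: $\lambda=\ell$ is an integer with $N_\ell\le m$.** Up to a vanishing error, both quantities in (1) increase by $\log(1/\eta_\ell)$. Theorem III.4 shows that this is the full possible gain. In particular, the two levels in (1) are nearly optimal when $\eta_\ell$ is close to 1.

## VI. Transmission Strategy for Several Clients

Serving the clients separately would leave $T/n$ transmissions for each. In the next result, proved in Appendix E, they share one family of blocks.

**Theorem VI.1.** *There is an absolute constant $\delta_0>0$ with the following property. Let $T_0\le T<m-s$ and $\lambda\in[1,\lambda_{\max}]$, and suppose that $\delta:=\sqrt{n\log m/T}\le\delta_0$.*

*(i) Some scheme gives every client average privacy at least $\mathsf U_Q(\lambda)-O(\delta)$ in the request and at least $\mathsf U_{QS}(\lambda)-O(\delta)$ jointly.*

*(ii) If also $sT\ge4m$, some scheme gives every client average privacy at least $\mathsf U_Q(\lambda)$, $\mathsf U_S(\lambda)$ and $\mathsf U_{QS}(\lambda)$, each less $O(\zeta+\delta\log m)$.*

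Decoding never fails, and the adversary is given the pairs of all the other clients. Unlike Theorem V.1, the privacy levels here are averages over her view.

## VII. Conclusion

For one requesting client, an MDS code on a suitable number of messages gives exactly the optimal joint privacy. MDS combinations of block sums approach the optimal trade-off as $T$ grows. For average privacy, they do so also when the number of clients is small compared with $T$, in the sense of Theorem VI.1.

We have not determined the exact trade-off at finite $T$. When $s/m$ is polynomially small in $T$, we know the three-metric region only within a constant number of bits. Unequal side information sizes and $n$ comparable to $T$ also remain open.

## Appendix A: Proof of Theorem III.2

We show that $|\mathcal D(\mathbf A)|$ is a nonnegative combination of the $D_N$ with total weight at most 1.

Let $d_t$ be the number of decodable pairs with side information of size $t$, and set

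$$f(x)=\sum_{t=0}^{m-1}d_t\,x^t(1-x)^{m-1-t}.$$

Write $r(W)=\operatorname{rank}\mathbf A_W$. Let $W$ contain each index independently with probability $1-x$. By the decodability criterion,

$$f(x)=\sum_q\mathbb E\big[r(W\cup\{q\})-r(W\setminus\{q\})\big]=-\frac{d}{dx}\mathbb E\,r(W).$$

This gives the area identity $\int_0^1f=r([m])\le T$.

**Expanding the derivative.** Differentiating again,

$$f'(x)=\sum_{q\ne q'}\mathbb E\,\nabla_{qq'}(W\setminus\{q,q'\}),$$

where

$$\nabla_{qq'}(V)=r(V\cup\{q\})+r(V\cup\{q'\})-r(V\cup\{q,q'\})-r(V).$$

This quantity is nonnegative by submodularity. It depends on $V$ only through $\operatorname{span}(\mathbf A_V)$, and it vanishes if $r(V)=T$.

Scan $V=W\setminus\{q,q'\}$ in increasing order, keeping each column that is outside the span of those already kept. The result is a given independent set $I\subseteq[m]\setminus\{q,q'\}$ exactly when two conditions hold:

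- $V$ contains $I$;
- $V$ avoids every $j\notin I\cup\{q,q'\}$ with $\mathbf A_j\notin\operatorname{span}\{\mathbf A_i:i\in I,\ i<j\}$.

This event has probability $(1-x)^{|I|}x^{c}$ for an integer $c\ge0$. So $f'$ is a nonnegative combination of terms $(1-x)^ix^c$ with $i\le T-1$. Nonpositive integer powers of $1-x$ have nonnegative Taylor coefficients. Hence

$$f'(x)=(1-x)^{T-1}\sum_{j\ge0}\gamma_jx^j\quad(0\le x<1),\qquad\gamma_j\ge0.\tag{4}$$

**Comparing with MDS codes.** For every integer $N\ge T$, define

$$f_N(x)=N\sum_{j=0}^{T-1}\binom{N-1}j(1-x)^jx^{N-1-j}.$$

For $N\le m$, this is the polynomial $f$ of the matrix that defines $D_N$. The beta integral gives $\int_0^1f_N=T$ for every $N$. Also $f_T=T$, and for $N>T$,

$$f_N(0)=0,\qquad f_N'(x)=N(N-1)\binom{N-2}{T-1}(1-x)^{T-1}x^{N-T-1}.$$

Set $\pi_T=f(0)/T$ and $\pi_N=\gamma_{N-T-1}\big/\big(N(N-1)\binom{N-2}{T-1}\big)$ for $N>T$. These numbers are nonnegative. Integrating (4) gives $f=\sum_{N\ge T}\pi_Nf_N$ on $[0,1)$. Integrating once more, by monotone convergence, gives $\sum_N\pi_N\le1$.

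**Extracting one coefficient.** Let $g=f-\sum_{N=T}^{T+s}\pi_Nf_N$. Since $T+s\le m$, this polynomial has degree at most $m-1$. We have $g(0)=0$, and $g'$ vanishes to order at least $s$ at $0$ by (4). So $x^{s+1}$ divides $g$.

In the basis $x^t(1-x)^{m-1-t}$, the coefficients of $g$ with $t\le s$ are therefore zero. The coefficient at $t=s$ yields

$$|\mathcal D(\mathbf A)|=\sum_{N=T}^{T+s}\pi_ND_N\le D^*.$$

The matrices defining $D_N$ attain the bound. The entropy statements follow from the support bound and Lemma III.1. ∎

## Appendix B: Proof of Lemma III.3

We use two known results.

- *Kruskal–Katona* [12]. Among down-sets with a given number of $v$-sets, the one generated by an initial segment of the colexicographic order has the fewest $j$-sets, for every $j\le v$.
- *Bollobás–Thomason* [13]. If a down-set contains a fraction $z$ of the $k$-subsets of its ground set, it contains at least a fraction $z^{i/k}$ of the $i$-subsets, for $1\le i\le k$. In particular, these fractions are nonincreasing in the size.

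By the first, we may assume that $\mathcal K$ is generated by a colexicographic initial segment of $v$-sets. If $\lambda$ is an integer, the claim is (2).

Otherwise $\binom{b-1}v<|\mathcal K^{(v)}|<\binom bv$ for some $v<b\le m-1$. Then $\mathcal K$ lives on $[b]$ and contains all subsets of $[b-1]$ of size at most $v$. Put

$$p=\frac{|\mathcal K^{(v)}|}{\binom bv},\qquad c=1-\frac vb,\qquad R(x)=1-\frac{\ln x}{\ln c}.$$

The weights are $w_{m-b}=R(p)$ and $w_{m-b+1}=1-R(p)$.

Among the $j$-subsets of $[b]$ that contain $b$, let $z_j$ be the fraction that lie in $\mathcal K$. By (2), we must show that the mean of $z_1,\dots,z_v$ with weights

$$\frac{\binom{b-1}{j-1}}{\binom{m-1}j}=\frac jb\cdot\frac{\binom bj}{\binom{m-1}j}$$

is at least $R(p)$. Both $z_j$ and the last fraction are nonincreasing in $j$. By Chebyshev's sum inequality, dropping that fraction does not increase the mean.

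Let $\rho(\mathcal K)$ be the mean with weights $j/b$. Equivalently, give each set $X\subseteq[b]$ with $b\in X$ and $|X|\le v$ the weight $1/\binom b{|X|}$. Then $\rho(\mathcal K)$ is the share of the total weight lying in $\mathcal K$. It suffices to prove

$$\rho(\mathcal K)\ge R(p).\tag{5}$$

**Special families.** For $1\le g\le v+1$, let $\mathcal E_g$ consist of the subsets of $[b]$ of size at most $v$ that do not contain $\{b-g+1,\dots,b\}$. Each $\mathcal E_g$ is generated by a colexicographic initial segment. It contains the fraction $p_g=1-(v)_g/(b)_g$ of the $v$-sets.

Here $p_1=c$ and $p_{v+1}=1$. With $p_0=0$, the increments $p_g-p_{g-1}=\binom{b-g}{b-v-1}/\binom bv$ are nonincreasing. So $p_g/g$ is nonincreasing.

Summing over the sizes gives

$$1-\rho(\mathcal E_g)=\frac{\sum_{j\le v}(j)_g/(b)_g}{\sum_{j\le v}j/b}=\frac2{g+1}\cdot\frac{1-p_g}{1-c}.$$

The function $(1-x)/(\sqrt x\ln(1/x))$ decreases on $(0,1)$, since it equals $(\sinh\tau)/\tau$ with $\tau=\frac12\ln(1/x)$. For $g\le v$, it follows that

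$$\frac{1-p_g}{1-c}\le\sqrt{\frac{p_g}c}\,\frac{\ln p_g}{\ln c}\le\sqrt g\,\frac{\ln p_g}{\ln c}\le\frac{g+1}2\,\frac{\ln p_g}{\ln c}.$$

Thus (5) holds for $\mathcal E_g$ when $g\le v$. For $g=v+1$, both sides of (5) equal 1.

**Interpolation.** Suppose now that $p_{g-1}<p<p_g$, so that $\mathcal E_{g-1}\subset\mathcal K\subset\mathcal E_g$. Write $p=p_{g-1}+z(p_g-p_{g-1})$ and $k=v-g+1$. We have $k\ge1$, because $\mathcal E_{v+1}\setminus\mathcal E_v$ has just one member.

The members of $\mathcal E_g\setminus\mathcal E_{g-1}$ are the sets $\{b-g+2,\dots,b\}\cup X$ with $X\subseteq[b-g]$ and $|X|\le k$. Those $X$ that give members of $\mathcal K$ form a down-set containing a fraction $z$ of the $k$-sets. This down-set contains at least a fraction $z^{i/k}$ of the $i$-sets.

The total weight of the sets with $|X|=i$ is

$$\frac{\binom{b-g}i}{\binom b{i+g-1}}\ \propto\ \binom{i+g-1}i(b-g+1-i),\qquad0\le i\le k.$$

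Under the weights $\binom{i+g-1}i$ alone, the mean of $i$ is $kg/(g+1)$. The remaining factor is decreasing and can only lower this mean. By Jensen's inequality, $\mathcal K$ holds at least the share $y=z^{g/(g+1)}$ of the weight of $\mathcal E_g\setminus\mathcal E_{g-1}$. Therefore

$$\rho(\mathcal K)\ge(1-y)R(p_{g-1})+yR(p_g).\tag{6}$$

Let $a=p_g/p_{g-1}-1\le1/(g-1)$. The function $x/((1+x)\ln(1+x))$ is decreasing. On $(0,1/(g-1)]$ it is therefore at least

$$\frac1{g\ln\frac g{g-1}}\ge\frac g{g+1},$$

where we used $\ln\frac g{g-1}\le\frac1g+\frac1{g^2}$ for $g\ge2$. So $\ln(1+x)/x^{g/(g+1)}$ is nondecreasing on that interval, and

$$y\ge\frac{\ln(1+az)}{\ln(1+a)}=\frac{\ln(p/p_{g-1})}{\ln(p_g/p_{g-1})}.$$

Since $R$ is affine and increasing in $\ln x$, (6) implies (5). ∎

## Appendix C: Proof of Theorem III.4

Fix the view, and let $(Q,S)$ have the posterior law. For each $q$, define the down-set

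$$\mathcal K_q=\{W\subseteq[m]\setminus\{q\}:\mathbf A_q\notin\operatorname{span}(\mathbf A_W)\}.$$

Exactly $d_q=|\mathcal K_q^{(v)}|$ side information sets are decodable with $q$. Hence $H(S\mid Q)\le\mathbb E\log d_Q$.

Let $\alpha_q=\frac1m\sum_{j\le v}|\mathcal K_q^{(j)}|/\binom{m-1}j$. In a random order of the columns, $\alpha_q$ is the probability that column $q$ is among the first $u$ and increases the rank. Thus $\sum_q\alpha_q\le T$.

Fix $\theta\in[0,1]$. The numbers $r_q=\theta\alpha_q/T+(1-\theta)/m$ sum to at most 1. Gibbs' inequality gives $H(Q)\le\mathbb E\log(1/r_Q)$.

If $d_q\ge1$, then $\log d_q=\mathsf B(\lambda_q)$ for a unique $\lambda_q\in[1,s+1]$. Lemma III.3 gives $r_q\ge\sum_\ell w_\ell(\lambda_q)/t_\ell(\theta)$. By concavity of the logarithm,

$$\log\frac1{r_q}\le\psi_\theta(\log d_q),$$

where $\psi_\theta$ is the piecewise linear function through the points $(\log B_\ell,\log t_\ell(\theta))$.

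**Concavity of $\psi_\theta$.** For $1\le j\le v$, let $g_j$ be the piecewise linear function through the points $(\log B_\ell,\log\binom{m-\ell}j)$. Its slope between the nodes $\ell+1$ and $\ell$ is

$$\frac{L(j/(m-\ell))}{L(v/(m-\ell))},\qquad L(x)=-\ln(1-x).$$

The function $\ln L(e^\tau)=\ln\sum_{i\ge1}e^{i\tau}/i$ is convex for $\tau<0$. The slope is therefore nondecreasing in $m-\ell$, so $g_j$ is convex.

By (2), $-\psi_\theta$ agrees at the nodes with a function $\log(c_0+\sum_jc_j2^{g_j})$, where all $c_j\ge0$. This function is convex, and so is its piecewise linear interpolant $-\psi_\theta$.

**Conclusion.** Choose $\lambda$ with $\mathsf B(\lambda)=\mathbb E\log d_Q$. Jensen's inequality gives $H(Q)\le\psi_\theta(\mathsf B(\lambda))$ for every $\theta$. Hence

$$H(Q)\le\mathsf F(\lambda),\qquad H(S\mid Q)\le\mathsf B(\lambda).$$

If $\lambda>\lambda_{\max}$, then $\lambda_{\max}=\lceil m/T\rceil$ and $\mathsf F(\lambda_{\max})=\log m$. Both inequalities then hold at $\lambda_{\max}$ as well. The three bounds follow, using $H(S)\le H(Q,S)$.

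For average privacy, let the expectations also run over the view before applying Jensen's inequality. ∎

## Appendix D: Proof of Theorem V.1

Let $\epsilon=4\sqrt{\ln T/T}$. For each $\ell$ with $w_\ell>0$, use $k_\ell=\lceil(1-\epsilon)\kappa_\ell\rceil$ blocks of length $\ell$. By (3),

$$\sum_\ell\ell k_\ell\le(1-\epsilon)m+\frac{4m}T\le m,\qquad\sum_\ell\eta_\ell k_\ell\le(1-\epsilon)T+2.$$

So the blocks fit in $[m]$. Apply Lemma IV.1(b) with $T'=T$ and $x=\epsilon T/2$. Every index in a block of length $\ell$ is then decodable with at least $(1-T^{-2})B_\ell$ side information sets.

Define a distribution $P$ in three steps. Draw a length $\Lambda$ with law $w$. Draw $Q$ uniformly from the blocks of that length. Draw $S$ uniformly among the sets decodable with $Q$. By Lemma III.1, it suffices to bound the entropies of $P$.

**Request and joint privacy.** We have

$$H(Q)=\sum_\ell w_\ell\log\frac{\ell k_\ell}{w_\ell}\ge\mathsf F(\lambda)-O(\epsilon),\qquad H(S\mid Q)\ge\mathsf B(\lambda)-O(T^{-2}).\tag{7}$$

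This proves (i).

**Side information privacy.** Let $X_\ell$ count the blocks of length $\ell$ with exactly one index outside $S$, and put $\mu_\ell=\ell k_\ell B_\ell/\binom ms$. Conditioning on decodability multiplies probabilities by at most $(1-T^{-2})^{-1}$. Lemma IV.1(a) therefore gives

$$\mathbb E[X_\ell\mid\Lambda=\ell]\le1+(1+O(1/T))\mu_\ell .$$

Given $S$ and $\Lambda$, there are at most $X_\Lambda$ possible requests. By Jensen's inequality,

$$H(Q\mid S)\le\sum_\ell w_\ell\log\frac{1+\mu_\ell}{w_\ell}+O(1/T).$$

Now use $H(S)=H(Q)+H(S\mid Q)-H(Q\mid S)$, with the exact value of $H(Q)$ from (7). Writing $x_\ell=t_\ell B_\ell/\binom ms$, so that $\mu_\ell\ge(1-\epsilon)w_\ell x_\ell$, we obtain

$$H(S)\ge\log\binom ms-\sum_\ell w_\ell\log\Big(1+\frac1{\mu_\ell}\Big)-O(1/T)\ge\log\binom ms-\Gamma(\lambda)-O(\epsilon),\tag{8}$$

where

$$\Gamma(\lambda)=\sum_\ell w_\ell\log\Big(1+\frac1{w_\ell x_\ell}\Big).$$

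Since $\mathsf B$ is decreasing and $\epsilon=O(\zeta)$, part (ii) follows by running the scheme at the parameter $\lambda'$ of the next lemma.

**Lemma D.1.** *Let $T\ge T_0$ and $\lambda\in[1,\lambda_{\max}]$. There is $\lambda'\in[1,\lambda]$ such that*

$$\mathsf F(\lambda')\ge\mathsf F(\lambda)-O(\zeta),\qquad\log\binom ms-\Gamma(\lambda')\ge\mathsf U_S(\lambda)-O(\zeta).$$

**Proof:** Put

$$\Delta(\lambda)=\mathsf F(\lambda)+\mathsf B(\lambda)-\log\binom ms=\sum_\ell w_\ell\log x_\ell,\qquad\Delta^-=\max\{0,-\Delta\}.$$

Then $\mathsf U_S=\log\binom ms-\Delta^-$ and $\Delta(1)=\log T$.

By (2), $N_\ell$ is nondecreasing. Also $N_\ell/\ell=T/\eta_\ell$ is nonincreasing. Hence $1\le t_{\ell+1}(\theta)/t_\ell(\theta)\le1+1/\ell$ for all $\theta$. So $\mathsf F$ is continuous and nondecreasing, and for $\lambda'\le\lambda$,

$$\mathsf F(\lambda)-\mathsf F(\lambda')\le(\lambda-\lambda')\log\Big(1+\frac1{\lfloor\lambda'\rfloor}\Big)\le3\,\frac{\lambda-\lambda'}{\lambda'}.\tag{9}$$

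Let $\sigma=\log\big(\frac{4m}s\log T\big)$.

*Case $\sigma>\frac14\log T$.* Here $\zeta$ is bounded below by a positive constant. Take $\lambda'=\lfloor\lambda\rfloor$. By (9), $\mathsf F(\lambda')\ge\mathsf F(\lambda)-1$, and so $\Delta(\lambda')\ge\Delta(\lambda)-1$. Therefore

$$\Gamma(\lambda')=\log(1+2^{-\Delta(\lambda')})\le\Delta^-(\lambda)+2.$$

*Case $\sigma\le\frac14\log T$.* Here $\sigma/\log T=O(\zeta)$, and all block lengths are at most $2m/T\le s/2$. We have

$$\frac{B_\ell}{B_{\ell+1}}=\frac{m-\ell}{s-\ell+1}=1+\frac v{s-\ell+1}\in\Big[1,\frac{2m}s\Big].\tag{10}$$

At any parameter, the at most two numbers $x_\ell$ thus differ by a factor of at most $2m/s$. Their weighted geometric mean is $2^\Delta$. By Jensen's inequality,

$$\Gamma\le\log\Big(1+\sum_\ell\frac1{x_\ell}\Big)\le\log\Big(1+\frac{2^{\sigma-\Delta}}{\log T}\Big).\tag{11}$$

If $\Delta(\lambda)\ge\sigma$, take $\lambda'=\lambda$. Otherwise, continuity gives $\lambda'<\lambda$ with $\Delta(\lambda')=\Delta(\lambda)+\sigma\le\frac12\log T$. In both cases, (11) yields $\Gamma(\lambda')\le\Delta^-(\lambda)+O(1/\log T)$.

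It remains to bound $G=\mathsf F(\lambda)-\mathsf F(\lambda')$ when $\lambda'<\lambda$. The function $y(\lambda)=\mathsf B(1)-\mathsf B(\lambda)$ is convex by (10), and $y(1)=0$. Moreover, $y(\lambda')\ge\Delta(1)-\Delta(\lambda')\ge\frac12\log T$. Using (9),

$$\sigma+G=y(\lambda)-y(\lambda')\ge\frac{\lambda-\lambda'}{\lambda'}\,y(\lambda')\ge\frac{G\log T}6 .$$

For $\log T\ge12$, this gives $G\le12\sigma/\log T=O(\zeta)$. ∎

## Appendix E: Proof of Theorem VI.1

Note that $1\le n\le n/\delta\le\delta T$. For each $\ell$ with $w_\ell>0$, put

$$k_\ell=\big\lceil(1-20\delta)\kappa_\ell+n/\delta\big\rceil,$$

and let $d=\lfloor\delta\lfloor\lambda\rfloor\rfloor$. By (3),

$$\sum_\ell\ell k_\ell+n\lambda_{\max}\le m,\qquad\sum_\ell\eta_\ell k_\ell\le T-16\delta T.\tag{12}$$

**The scheme.**

1. Independently for each client, draw $\Lambda_i$ with law $w$. Let $J_i$ consist of $Q_i$ and a uniform $(\Lambda_i-1)$-subset of $S_i$. Put $V_i=\bigcup_{j\ne i}J_j$.
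2. Call client $i$ *good* if $Q_i\notin V_i$ and $|J_i\cap V_i|\le d$. For a good client, choose $J_i'$ uniformly among the subsets of $J_i\setminus V_i$ of size $\Lambda_i-d$ that contain $Q_i$. For the other clients, set $J_i'=\emptyset$. The sets $J_i'$ are disjoint.
3. Complete the nonempty $J_i'$ to a family with exactly $k_\ell$ blocks of length $\ell-d$ for each $\ell$. The new blocks are uniformly random, disjoint, and outside $\bigcup_jJ_j$. There is room by (12). Order all blocks by their least elements, and send the matrix of Section IV with $T-n$ rows.
4. Send $b_{Q_i}$ uncoded if client $i$ is not good, or if at least $T-n$ blocks other than $J_i'$ are active for her. Pad with zero rows to reach $T$ rows.

Every client decodes in every realization. Fix a client $i$.

**Step 4 is rarely used.** Given $\Lambda_i$, the set $J_i$ is uniform and independent of $V_i$. Also $|V_i|/m\le2n/T$. By Markov's inequality, the client fails to be good with probability at most $2n/T+4n/(\delta T)$.

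Steps 2 and 3 depend on $S_i$ only through $(Q_i,J_i)$. Given their outcomes and $(Q_i,J_i)$, the set $S_i$ is uniform subject to $J_i\setminus S_i=\{Q_i\}$. All blocks other than $J_i'$ are disjoint from $J_i$. So Lemma IV.1 applies with $J=J_i$.

Part (b) of that lemma, with $T'=T-n$ and $x=10\delta T$, bounds the probability of too many active blocks by $e^{-50\delta^2T}\le m^{-2}$. Step 4 is therefore used for client $i$ with probability at most $\gamma=O(\delta/\log m)$. Since $\delta\ge m^{-1/2}$, we may take $\gamma$ so that

$$h(\gamma)+\gamma\log m=O(\delta).\tag{13}$$

Let $O_i=(Q_j,S_j,J_j)_{j\ne i}$. Let $Z$ consist of $O_i$, the sets $(J_j')_{j\ne i}$, and the unordered family $\mathcal F$ of all the remaining blocks. The view $Y_i$ is a function of $Z$ and of one more variable, which equals $Q_i$ if step 4 is used for client $i$ and equals $0$ otherwise. This variable has entropy $O(\delta)$ by (13). It thus suffices to bound entropies conditioned on $Z$. From now on, all conditional entropies are averages.

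**Request and joint privacy.** First,

$$H(S_i\mid Q_i,Z)\ge H(S_i\mid Q_i,J_i,Z)=\mathsf B(\lambda).\tag{14}$$

Next, put $C=J_i\cap V_i$. The conditional law of $(J'_j)_{j\ne i}$ depends only on $(O_i,C)$. Given these variables and $\Lambda_i$, the law of $(Q_i,\mathcal F)$ is invariant under permutations of $[m]\setminus V_i$. The numbers of blocks of each length in $\mathcal F$ are determined by $(J'_j)_{j\ne i}$. This has two consequences.

- The family $\mathcal F$ is uniform among the families in $[m]\setminus V_i$ with those numbers of blocks. So $\Lambda_i\to(O_i,C)\to Z$ is a Markov chain.
- Given $Z$, given $\Lambda_i=\ell$, and given that the client is good, $Q_i$ is uniform on the blocks of length $\ell-d$ in $\mathcal F$. These contain at least $(\ell-d)(k_\ell-n)\ge(1-\delta)^2\ell k_\ell$ indices.

A uniform $(\ell+1)$-set is a uniform $\ell$-set with one random index added, and that index lies in $V_i$ with probability at most $2n/T$. Given $O_i$, the laws of $C$ under the two values of $\Lambda_i$ thus have total variation distance at most $2n/T$.

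A binary-input channel whose output laws are at distance $\tau$ is a degraded erasure channel with erasure probability $1-\tau$. It carries at most $\tau$ bits. Hence $I(\Lambda_i;Z)\le2n/T$.

Let $E$ indicate that the client is good. When she is, $\Lambda_i$ is a function of $(Q_i,Z)$. By the chain rule and (13),

$$\begin{aligned}H(Q_i\mid Z)&\ge H(\Lambda_i\mid Z)-H(E)+H(Q_i\mid\Lambda_i,E,Z)-\gamma\\&\ge\sum_\ell w_\ell\log\frac{\ell k_\ell}{w_\ell}-O(\delta)\ \ge\ \mathsf F(\lambda)-O(\delta).\end{aligned}\tag{15}$$

Inequalities (14) and (15) prove (i).

**Side information privacy.** Put $\mu_\ell=\ell k_\ell B_\ell/\binom ms$ and $\mu_\ell'=\mu_\ell B_{\ell-d}/B_\ell$. For a good client, $Q_i$ is the only unknown index in a block of length $\Lambda_i-d$. Counting such blocks with Lemma IV.1(a), as in Appendix D, and using (13), we get

$$H(Q_i\mid S_i,Z)\le\sum_\ell w_\ell\log\frac{1+\mu_\ell'}{w_\ell}+O(\delta).\tag{16}$$

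We claim that

$$\log(1+\mu'_\ell)\le\log(1+\mu_\ell)+O(\delta\log m).\tag{17}$$

This is trivial if $d=0$. Otherwise $\ell\ge2$, and the hypothesis $sT\ge4m$ gives $\ell\le s/2$. Let $y_\ell=\log(B_1/B_\ell)$.

By the identity in (10), the increments $y_{j+1}-y_j$ for $j<\ell$ all lie between $\log(1+v/s)$ and twice that number. Since $d\le\delta\ell$, it follows that $y_\ell-y_{\ell-d}\le4\delta y_\ell$, and so $\mu'_\ell\le2^{4\delta y_\ell}\mu_\ell$. Also, $\ell k_\ell\le m$ gives $\mu_\ell\le m2^{-y_\ell}$.

If $y_\ell\le4\log m$, then $\mu_\ell'\le2^{16\delta\log m}\mu_\ell$. If $y_\ell>4\log m$, then $\mu'_\ell\le1/m$, provided $\delta_0\le1/8$. This proves (17).

Combine (14), the middle expression in (15), (16) and (17). Since $\mu_\ell\ge(1-20\delta)w_\ell x_\ell$, the calculation in (8) gives

$$H(S_i\mid Z)\ge\log\binom ms-\Gamma(\lambda)-O(\delta\log m).$$

Running the scheme at the parameter $\lambda'$ of Lemma D.1 proves (ii). ∎
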